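\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\lpecc}{\mathrm{LP}_{\mathrm{ECC}}}
\newcommand{\lpcp}{\mathrm{LP}_{\mathrm{CP}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\minecc}{\textsc{MinECC}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tm}{tm}
\DeclareMathOperator{\supp}{supp}

\title{A Tight Limit on Minimum Cut Relaxations for\\ Edge-Colored Clustering in Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edge-colored clustering asks for a node coloring of an edge-colored hypergraph that disagrees with as little edge weight as possible. Han and Veldt showed that its color-pair LP relaxation is a minimum $s$-$t$ cut problem in a sparse network. With $k$ colors, this relaxation can be a factor $2-2/k$ weaker than the canonical LP. We ask whether a better network can narrow this gap, and show that for large constant rank no small network can. If the capacities are linear in the edge weights, then a valid lower bound within a factor $2-2/k-\varepsilon$ of the canonical LP requires a network of size $2^{\Omega(n^{1/3})}$ on some $n$-node hypergraphs. The result is unconditional, and a constant gap remains even for graphs with three colors.
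\end{abstract}

\section{Introduction}
An edge-colored hypergraph records group interactions together with their types. Minimum edge-colored clustering (\minecc{}) clusters such data by giving each node one color, and it pays for every edge that contains a node of a different color~\cite{amburg,angel}. The problem is NP-hard, so relaxations are used both to find solutions and to certify their quality. Two linear programs (LPs) are available for this purpose. The canonical LP is nearly exact on benchmark data, but it is solved with general LP software and is sometimes very slow. The color-pair LP of Han and Veldt~\cite{han} needs only one minimum $s$-$t$ cut, but it is weaker. If $k$ edges of different colors share a node, the canonical LP certifies that $k-1$ of them must be unsatisfied, while the color-pair LP certifies only $k/2$. This raises a natural question. Is the loss a feature of one particular network, or is it the price of using a minimum cut at all?

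\textbf{Related work.}
Angel et al.~\cite{angel} introduced edge-colored clustering for graphs, and Amburg et al.~\cite{amburg} extended it to hypergraphs. Veldt~\cite{veldt} determined the integrality gap of the canonical LP and related the problem to \textsc{Vertex Cover}, whose standard LP is classically solved by a minimum cut~\cite{hochbaum,nt}. Han and Veldt~\cite{han} obtained the same bound from a much sparser network.

The closest limitations on minimum cuts assume a fixed encoding of each variable. Kolmogorov~\cite{kolmogorov} proved that roof duality dominates all bisubmodular relaxations of a quadratic pseudo-Boolean function. \v{Z}ivn\'y et al.~\cite{zivny} and Iwamasa~\cite{iwamasa} found functions that have no network representation under such encodings. Fiorini and Pashkovich~\cite{fp} proved exponential lower bounds for uncapacitated flow formulations, where the objective sets arc costs rather than capacities. Pr\r{u}\v{s}a and Werner~\cite{prusa} showed that the related LP for the Potts model is as hard as general linear programming. Finally, there are strong size lower bounds for arbitrary LP relaxations~\cite{bazzi,clrs,kmr}. These apply to the canonical LP as much as to cut networks, so they cannot separate the two. We know of no earlier result that rules out even a network of linear size computing the canonical LP exactly.

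\textbf{Our contributions.}
We consider every network that is built from the hypergraph, has capacities linear in the edge weights, and gives a valid lower bound. It may have arbitrary auxiliary vertices, and it need not be local, symmetric, or efficiently constructible. Our main result is that the color-pair network is optimal in this class, instance by instance, once the rank is a large enough constant. Fix any weighted instance and pad its edges with private nodes. Then every network of size $2^{o(n^{1/3})}$ for the complete $n$-node hypergraph returns at most the color-pair bound plus $\varepsilon$ on almost all copies of that instance. In particular, $2-2/k$ is exactly the best factor within which such networks can approximate the canonical LP for all constant ranks. As a second result, we show that no polynomial-size network approximates the canonical LP arbitrarily well, even for graphs with three colors.

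\section{Preliminaries}
An edge-colored hypergraph $H=(V,E,[k],\ell)$ has node set $V$, edge set $E$, and edge colors $\ell\colon E\to[k]$. Its rank is the largest edge size, and its size is $\mu=\sum_{e\in E}|e|$. A coloring $\lambda\colon V\to[k]$ \emph{satisfies} $e$ if all nodes of $e$ receive color $\ell(e)$. For weights $w\geq0$, let $\OPT(H,w)$ be the minimum weight of unsatisfied edges. Two intersecting edges of different colors form a \emph{bad pair}. We write $y_+=\max\{y,0\}$.

The canonical LP has value
\[
\lpecc(H,w)=\min\Big\{\sum_{e\in E}w(e)\max_{u\in e}x_u^{\ell(e)}\ :\ x\in[0,1]^{V\times[k]},\ \sum_{i\in[k]}x_u^i=k-1\ \ \forall u\in V\Big\}.
\]
The color-pair LP replaces the equations by $x_u^i+x_u^j\geq1$ for distinct colors $i,j$ at $u$. We use it only in its equivalent vertex cover form,
\begin{equation}\label{eq:cp}
\lpcp(H,w)=\min\Big\{\sum_{e\in E}w(e)x_e\ :\ x\in[0,1]^E,\ x_e+x_f\geq1\text{ for all bad pairs }\{e,f\}\Big\}.
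\end{equation}
Han and Veldt~\cite[Section 4]{han} express this value as a minimum cut in a network with $O(\mu)$ vertices. Using the rounding of Hochbaum~\cite{hochbaum}, they also prove the last inequality in
\begin{equation}\label{eq:chain}
\lpcp\leq\lpecc\leq\OPT\leq(2-2/k)\,\lpcp\qquad(k\geq2).
\end{equation}
A \emph{$k$-star} is a set of $k$ edges of distinct colors with a common node. With weight $1$ on a $k$-star and $0$ elsewhere, we have $\lpcp=k/2$ and $\lpecc=\OPT=k-1$.

\textbf{Cut relaxations.}
We reserve the words \emph{vertex} and \emph{arc} for networks. A network has $N\geq2$ vertices, including a source $s$ and a sink $t$. Every ordered pair of distinct vertices is an arc, and some arcs are declared \emph{infinite}. A \emph{cut} is a vertex set $S$ with $s\in S$ and $t\notin S$ that no infinite arc leaves. A \emph{capacity vector} $\kappa$ assigns a nonnegative real number to each remaining arc, and $\kappa(S)$ is its sum over the arcs leaving $S$.

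A \emph{network for $H$} has one capacity vector $\kappa_e$ for each $e\in E$. Under weights $w$, its minimum cut value is
\[
\val(w)=\min_S\sum_{e\in E}w(e)\kappa_e(S).
\]
The network is a \emph{cut relaxation} of $H$ if $\val(w)\leq\OPT(H,w)$ for all $w\geq0$. The networks of Hochbaum and of Han and Veldt are cut relaxations. Without a limit on size, a cut relaxation can be exact: take an $s$-$t$ path with one arc for each of the $k^{|V|}$ colorings, whose capacity is the cost of that coloring.

We will use two simple facts.

\begin{lemma}\label{lem:coupling}
For every cut relaxation of $H$ and every coloring $\lambda$, there is a random cut $S$ such that $\EE\,\kappa_e(S)\leq\one[\lambda\text{ does not satisfy }e]$ for all $e\in E$.
\end{lemma}
\begin{proof}
Let $b_e$ denote this indicator. For every probability vector $w$ we have $\val(w)\leq\sum_e w(e)b_e$, so some cut has $\sum_e w(e)(\kappa_e(S)-b_e)\leq0$. Now apply the minimax theorem.
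\end{proof}

\begin{lemma}\label{lem:shift}
Let $\kappa$ be a capacity vector with $\kappa(S)\geq b$ for all cuts $S$. Then there is a capacity vector $\kappa'$ with $\kappa'(S)=\kappa(S)-b$ for all cuts $S$.
\end{lemma}
\begin{proof}
If $b\leq0$, add $-b$ to the arc $(s,t)$. Otherwise there is a feasible flow $y$ of value $b$, and we take the residual capacities $\kappa'(i,j)=\kappa(i,j)-y(i,j)+y(j,i)$ on the finite arcs.
\end{proof}

By Lemma~\ref{lem:shift}, our model also covers bounds that subtract a linear function of $w$ from a minimum cut, provided the bound is nonnegative for all $w\geq0$.

\section{A Tight Lower Bound for Cut Relaxations}
Let $K(n,r,k)$ be the hypergraph on $[n]$ that contains every $r$-subset once in each of the $k$ colors. Fix a hypergraph $T=(V_T,E_T,[k],\ell)$ of rank $r_0$, with weights $w$. For $r>r_0$, enlarge each $e\in E_T$ to an edge $\hat e$ of size $r$ by adding new \emph{padding nodes} that lie in no other edge. Let $U$ be the resulting node set and let $m=|U|$.

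A \emph{copy} of $T$ is an injection $\pi\colon U\to[n]$. It defines weights $w_\pi$ on $K(n,r,k)$, which put $w(e)$ on the edge $\pi(\hat e)$ of color $\ell(e)$ and $0$ on all other edges. Padding nodes and edges of weight zero do not affect $\lpcp$, $\lpecc$, or $\OPT$. These three values are therefore the same for $w_\pi$ as for $(T,w)$.

\begin{theorem}\label{thm:main}
For every $(T,w)$, every $\varepsilon>0$, and every sufficiently large $r$, there is a constant $c>0$ with the following property. Every cut relaxation of $K(n,r,k)$ with at most $\exp(cn^{1/3})$ vertices satisfies
\[
\val(w_\pi)\leq\lpcp(T,w)+\varepsilon
\]
for all but an $\varepsilon$ fraction of the copies $\pi$.
\end{theorem}

Taking $T$ to be a $k$-star gives the following corollary. By~\eqref{eq:chain}, its factor cannot be improved.

\begin{corollary}\label{cor:ratio}
For every $k\geq3$ and $\varepsilon>0$ there is an $r$ such that every cut relaxation of $K(n,r,k)$ satisfying $\lpecc\leq(2-2/k-\varepsilon)\val$ for all weights has $2^{\Omega(n^{1/3})}$ vertices.
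\end{corollary}

\textbf{Main difficulty.}
By Lemma~\ref{lem:coupling}, the side of the cut on which a vertex lies can be viewed as a randomized function of the coloring. Following Chan et al.~\cite{clrs}, we plant $T$ at random. Then the vertices used by $\kappa_e$ are almost uncorrelated with the colors of the planted nodes outside $e$. This alone is not enough, because a flow path may have nearly $N$ arcs and the small correlations add up along it. In Section~\ref{sec:local} we remove these correlations \emph{exactly}, at a cost on each arc that is proportional to the length of that arc in a suitable metric. In Section~\ref{sec:potential} we turn a solution of~\eqref{eq:cp} into a potential on the resulting functions. In Section~\ref{sec:flow} we use this potential to bound the maximum flow.

\subsection{Localizing the network}\label{sec:local}
A \emph{coupling} for a network for $K(n,r,k)$ is a jointly distributed pair $(\lambda,S)$ of a uniformly random coloring $\lambda\in[k]^n$ and a cut $S$ such that
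\begin{equation}\label{eq:coupling}
\EE[\kappa_h(S)\mid\lambda]\leq\one[\lambda\text{ does not satisfy }h]\qquad\text{for every edge }h.
\end{equation}
Every cut relaxation has a coupling by Lemma~\ref{lem:coupling}. Given a coupling, let $\varphi_j=\one[j\notin S]$ for each vertex $j$, so that $\varphi_s=0$ and $\varphi_t=1$. Define a metric on the vertices by
\[
d(i,j)=\Pr[\varphi_i\neq\varphi_j]+1/N\qquad(i\neq j).
\]

The next lemma is a pointwise inequality of the kind used by Haj{\l}asz~\cite{hajlasz}. As in that work, we will restrict a function to the set where its ``gradient'' $g$ is small and then extend it. The logarithmic loss is familiar from Lipschitz extension in finite metric spaces~\cite{leenaor}.

\begin{lemma}\label{lem:gradient}
For every metric $d$ on $N$ points there are weights $\omega(j,j')\geq0$ with $\sum_{j'\neq j}\omega(j,j')d(j,j')=\ln N$ for all $j$, such that every real function $f$ satisfies
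\[
|f(i)-f(j)|\leq2d(i,j)\big(g(i)+g(j)\big),\qquad\text{where }g(j)=\sum_{j'\neq j}\omega(j,j')|f(j)-f(j')|.
\]
\end{lemma}
\begin{proof}
For $\beta\geq0$ let $Z_\beta(j)=\sum_{j'}\exp(-\beta d(j,j'))$ and $Q_\beta(j,j')=\exp(-\beta d(j,j'))/Z_\beta(j)$. For $j'\neq j$ set $\omega(j,j')=\int_0^\infty Q_\beta(j,j')\,d\beta$. We have $\sum_{j'}Q_\beta(j,j')d(j,j')=-\frac{\partial}{\partial\beta}\ln Z_\beta(j)$, and $Z_\beta(j)$ decreases from $N$ to $1$. This proves the identity.

Now let $\Delta=d(i,j)>0$. The triangle inequality gives $Q_\beta(j,j')\geq\exp(-2\beta\Delta)Q_\beta(i,j')$ for all $j'$. Since $Q_\beta(i,\cdot)$ is a probability distribution,
\begin{align*}
\exp(-2\beta\Delta)|f(i)-f(j)|
&\leq\exp(-2\beta\Delta)\sum_{j'}Q_\beta(i,j')\big(|f(i)-f(j')|+|f(j)-f(j')|\big)\\
&\leq\sum_{j'}Q_\beta(i,j')|f(i)-f(j')|+\sum_{j'}Q_\beta(j,j')|f(j)-f(j')|.
\end{align*}
Integrating over $\beta$ gives $|f(i)-f(j)|/(2\Delta)\leq g(i)+g(j)$.
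\end{proof}

We write $\lambda_X$ for the restriction of $\lambda$ to $X$. When $Y\subseteq X$, we regard a function on $[k]^Y$ also as a function on $[k]^X$.

\begin{lemma}\label{lem:local}
For all $k$, $r\leq m$, and $\eta>0$ there is a $c>0$ such that the following holds for every coupling with $N\leq\exp(cn^{1/3})$. There are functions $F_j^X\colon[k]^X\to\RR$, one for each vertex $j$ and each $X\subseteq[n]$ with $|X|\leq m$, with two properties.
\begin{enumerate}
\item[(a)] For all $i,j,X$ we have $\big|F_j^X-F_i^X-\EE[\varphi_j-\varphi_i\mid\lambda_X]\big|\leq\eta\,d(i,j)$ pointwise.
\item[(b)] For every vertex $j$ and $r$-set $Y$, a uniformly random $m$-set $X\supseteq Y$ satisfies $F_j^X=F_j^Y$ with probability at least $1-\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $N\geq2$, a small $c$ forces $n\geq2m$. Put $M=k^m$ and $\theta=\eta/(4M^2)$. Let $\chi_0=1,\chi_1,\dots,\chi_{k-1}$ be an orthonormal basis of real functions on $[k]$ under the uniform measure. For $\alpha\in\{0,\dots,k-1\}^n$ with $|\supp\alpha|\leq m$, let $\chi_\alpha(\lambda)=\prod_u\chi_{\alpha_u}(\lambda_u)$. Each basis function is bounded by $\sqrt k$, so $|\chi_\alpha|\leq M$.

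Define $f_\alpha(j)=\EE[\varphi_j\chi_\alpha(\lambda)]$, and let $g_\alpha$ be the function that Lemma~\ref{lem:gradient} associates with $f_\alpha$. Then $f_\alpha$ is $4\theta$-Lipschitz on $J_\alpha=\{j:g_\alpha(j)\leq\theta\}$. McShane's formula~\cite{mcshane},
\[
D_\alpha(j)=\min_{i\in J_\alpha}\big(f_\alpha(i)+4\theta\,d(i,j)\big),
\]
gives a $4\theta$-Lipschitz function on all vertices that agrees with $f_\alpha$ on $J_\alpha$. If $J_\alpha$ is empty, let $D_\alpha=0$. We set
\[
F_j^X=\sum_{\supp\alpha\subseteq X}\big(f_\alpha(j)-D_\alpha(j)\big)\chi_\alpha .
\]
Without the terms $D_\alpha$, this sum equals $\EE[\varphi_j\mid\lambda_X]$. It has at most $M$ terms, so the error in (a) is at most $4\theta M^2d(i,j)=\eta\,d(i,j)$.

Property (b) is trivial if $m=r$. Otherwise, generate $X$ by choosing $q=\lfloor(n-r)/(m-r)\rfloor\geq n/(2m)$ disjoint random blocks of size $m-r$ outside $Y$, and then adding a uniformly chosen block to $Y$. Fix the blocks. For each block $B$, let $\alpha_B$ maximize $g_\alpha(j)$ among those $\alpha$ whose support lies in $Y\cup B$ and meets $B$. If $g_{\alpha_B}(j)\leq\theta$, then the coefficients of all these $\alpha$ vanish, and $F_j^{Y\cup B}=F_j^Y$. It therefore suffices to bound $\sum_Bg_{\alpha_B}(j)$.

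Fix $j'\neq j$, let $A$ be the event $\varphi_j\neq\varphi_{j'}$, and let $p=\Pr[A]$. With suitable signs in $Z=\sum_B\pm\chi_{\alpha_B}(\lambda)$,
\[
\sum_B|f_{\alpha_B}(j)-f_{\alpha_B}(j')|=\EE[(\varphi_j-\varphi_{j'})Z]\leq\EE[\one_A|Z|].
\]
This is zero if $p=0$, so assume $p>0$. Given $\lambda_Y$, the $q$ terms of $Z$ are independent, have mean zero, and are bounded by $M$. Jensen's inequality and Hoeffding's lemma give, for every $\tau>0$,
\[
\exp\big(\tau\,\EE[|Z|\mid A]\big)\leq\frac1p\,\EE\exp(\tau|Z|)\leq\frac2p\exp(\tau^2qM^2/2).
\]
Optimizing over $\tau$ yields $\EE[\one_A|Z|]\leq Mp\sqrt{2q\ln(2/p)}$. The function $p\sqrt{\ln(2/p)}$ is increasing on $(0,1]$. Treating $p\geq1/N$ and $p<1/N$ separately, we see that it is at most $(p+1/N)\sqrt{\ln(2N)}\leq d(j,j')\sqrt{2\ln N}$. Hence
\[
\sum_B|f_{\alpha_B}(j)-f_{\alpha_B}(j')|\leq2M\sqrt{q\ln N}\;d(j,j').
\]
Multiplying by $\omega(j,j')$ and summing over $j'$ gives $\sum_Bg_{\alpha_B}(j)\leq2M\sqrt q\,(\ln N)^{3/2}$. The fraction of blocks with $g_{\alpha_B}(j)>\theta$ is therefore at most
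\[
\frac{2M(\ln N)^{3/2}}{\theta\sqrt q}\leq\frac{2M\sqrt{2m}}{\theta}\,c^{3/2},
\]
which is at most $\eta$ for small $c$.
\end{proof}

\subsection{A potential from the color-pair LP}\label{sec:potential}
This subsection concerns only the padded instance and does not involve the network. Fix $\delta\in(0,1/4]$. For $F\colon[k]^Y\to\RR$, let $F^*$ be its nondecreasing quantile function under a uniform coloring. Its \emph{trimmed mean} is
\[
\tm(F)=\frac1{1-2\delta}\int_\delta^{1-\delta}F^*(y)\,dy .
\]
We have $\tm(F+b)=\tm(F)+b$ for constants $b$. The quantile function of $\max\{F,F'\}$ dominates those of $F$ and $F'$, and its integral exceeds $\EE F'$ by $\EE(F-F')_+$. Thus
\begin{equation}\label{eq:tm}
\tm(F)-\tm(F')\leq\frac{\EE(F-F')_+}{1-2\delta}.
\end{equation}
Each of the events $F\geq\tm(F)$ and $F\leq\tm(F)$ has probability at least $\delta$. We say that $F$ is \emph{balanced on} $R\subseteq Y$ if both events have probability at least $\delta/2$ conditioned on any coloring of $R$. The next lemma is the reason for padding.

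\begin{lemma}\label{lem:balanced}
Let $|Y|=r$, and let $R$ be a uniformly random subset of $Y$ of a given size at most $r_0$. Every $F\colon[k]^Y\to\RR$ is balanced on $R$ with probability at least $1-\zeta$, where $\zeta=8k^{r_0}/(\delta\lfloor r/r_0\rfloor)$.
\end{lemma}
\begin{proof}
Choose $\lfloor r/r_0\rfloor$ disjoint random sets of the given size, and let $R$ be a uniformly chosen one of them. Fix the sets. Let $A$ be one of the two events and let $p=\Pr[A]\geq\delta$. As $R$ ranges over the sets, the functions $\Pr[A\mid\lambda_R]-p$ are projections of $\one_A$ onto mutually orthogonal subspaces. Their squared norms thus sum to at most $p$. If some coloring of $R$ gives $A$ conditional probability below $\delta/2$, then the squared norm for $R$ is at least $k^{-r_0}p^2/4$. Each of the two events therefore rules out at most $4k^{r_0}/\delta$ sets.
\end{proof}

Let $x$ be an optimal solution of~\eqref{eq:cp} for $(T,w)$. For a function $F$ of the colors on $\hat e$, let $F[e]$ be its value when all of $\hat e$ has color $\ell(e)$, and define
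\[
L_e(F)=(1-x_e)\,F[e]+x_e\tm(F).
\]
We want a single functional that extends all of the $L_e$. Let $\mathcal I$ be the family of sets $I\subseteq E_T$ with $|I|\leq2$ that are not bad pairs. For $I\in\mathcal I$, let $\EE_I$ denote expectation over a uniform coloring of $U$ conditioned on satisfying $\hat e$ for all $e\in I$. For $G\colon[k]^U\to\RR$ put
\[
\|G\|=\frac4{\delta^2}\sum_{I\in\mathcal I}\EE_I[G_+].
\]
This quantity is monotone and subadditive in $G$, and it vanishes when $G\leq0$. It is not symmetric under $G\mapsto-G$.

\begin{lemma}\label{lem:potential}
There is a real functional $\Phi$ on the functions $[k]^U\to\RR$ such that
\begin{enumerate}
\item[(i)] $\Phi(G+b)=\Phi(G)+b$ for all constants $b$;
\item[(ii)] $\Phi(G)-\Phi(G')\leq\|G-G'\|$ for all $G,G'$;
\item[(iii)] $\Phi(F)=L_e(F)$ whenever $F$ depends only on $\hat e$ and is balanced on $e$.
\end{enumerate}
\end{lemma}
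\begin{proof}
Call a pair $(e,F)$ as in (iii) an \emph{anchor}. Constant functions give anchors. We first show that any two anchors $(e,F)$ and $(f,F')$ satisfy
\begin{equation}\label{eq:anchors}
L_e(F)-L_f(F')\leq\|F-F'\|.
\end{equation}
If $e=f$, then by~\eqref{eq:tm} the left side is at most $\EE_{\{e\}}(F-F')_++2\,\EE_\emptyset(F-F')_+$, which suffices.

Suppose $e\neq f$, and consider $I\in\mathcal I$ with $I\subseteq\{e,f\}$. Let $b_I=F[e]$ if $e\in I$, and $b_I=\tm(F)$ otherwise. Define $b'_I$ in the same way from $(f,F')$. Under $\EE_I$, condition further on the colors of $V_T$. The event $F\geq b_I$ is then certain if $e\in I$, and otherwise it has probability at least $\delta/2$ by balance. The same holds for the event $F'\leq b'_I$. The two events are conditionally independent, since $e$ and $f$ have disjoint padding. Hence $\EE_I(F-F')_+\geq(\delta^2/4)(b_I-b'_I)_+$, which gives
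\[
b_I-b'_I\leq\|F-F'\|.
\]
Now choose $I\subseteq\{e,f\}$ at random with $\Pr[e\in I]=1-x_e$ and $\Pr[f\in I]=1-x_f$. If $\{e,f\}$ is a bad pair, then $x_e+x_f\geq1$ allows us to make these two events disjoint. So we can ensure that $I\in\mathcal I$ always holds. The expectations of $b_I$ and $b'_I$ are $L_e(F)$ and $L_f(F')$, and~\eqref{eq:anchors} follows.

Using McShane's formula again, define $\Phi(G)=\inf\{L_e(F)+\|G-F\|\}$, where the infimum is over all anchors $(e,F)$. For any anchor $(f,F')$, inequality~\eqref{eq:anchors} and subadditivity give $\Phi(G)\geq L_f(F')-\|F'-G\|$. Thus $\Phi$ is finite, and taking $G=F'$ proves (iii). Subadditivity gives (ii). Property (i) holds because anchors are closed under adding constants and $L_e(F+b)=L_e(F)+b$.
\end{proof}

The extension required only that \emph{pairs} of anchors be consistent. This is why the pair constraints in~\eqref{eq:cp} are the only constraints on $x$ that the proof needs.

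\subsection{Bounding the flow}\label{sec:flow}
We prove a slightly stronger statement, in which each copy may receive a small amount of extra capacity designed especially for it. We will need this in Section~\ref{sec:graphs}. Write $\kappa_{\pi,e}$ for the capacity vector of the edge $\pi(\hat e)$ of color $\ell(e)$. Theorem~\ref{thm:main} is the case $\sigma_\pi=0$.

\begin{proposition}\label{prop:robust}
For every $(T,w)$, every $\varepsilon>0$, and every sufficiently large $r$, there are $c,\gamma>0$ with the following property. Suppose a network for $K(n,r,k)$ has $N\leq\exp(cn^{1/3})$ vertices and a coupling $(\lambda,S)$. For each copy $\pi$, let $\sigma_\pi$ be a capacity vector with $\EE\,\sigma_\pi(S)\leq\gamma$. Then for all but an $\varepsilon$ fraction of the copies, the minimum cut under the capacities
\[
\kappa_\pi=\sigma_\pi+\sum_{e\in E_T}w(e)\kappa_{\pi,e}
\]
has value at most $\lpcp(T,w)+\varepsilon$.
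\end{proposition}
\begin{proof}
The case $w=0$ is trivial, so by scaling we may assume $\sum_ew(e)=1$. We choose $\delta\leq1/4$, $r$, $\eta$, and $\gamma\leq1$ at the end. Take $c$ and the functions $F_j^X$ from Lemma~\ref{lem:local}, and note that they do not depend on the copy. Put
\[
C_1=4|\mathcal I|k^{r_0}/\delta^2,\qquad C_2=4|\mathcal I|k^m/\delta^2 .
\]
The constant $C_1$ does not depend on $r$.

For an arc $a=(i,j)$, write $d(a)=d(i,j)$. Let $p_a$ be the probability that $a$ leaves $S$, and let $P_a^X$ be the same probability conditioned on $\lambda_X$. Infinite arcs have $p_a=0$. Since $\varphi_j-\varphi_i\leq\one[a\text{ leaves }S]$, Lemma~\ref{lem:local}(a) gives
\begin{equation}\label{eq:arc}
F_j^X-\eta\,d(a)-F_i^X\leq P_a^X\qquad\text{whenever }|X|\leq m.
\end{equation}

\emph{The potential.} Fix a copy $\pi$. Let $X=\pi(U)$ and $Y_e=\pi(\hat e)$, and identify $U$ with $X$ through $\pi$. Define
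\[
\psi(j)=\Phi(F_j^X),\qquad\xi(a)=\big(\psi(j)-\psi(i)-\eta\,d(a)\big)_+\quad\text{for }a=(i,j).
\]
By Lemma~\ref{lem:local}(a) we have $F_t^X\geq F_s^X+1-2\eta$. Properties (i) and (ii) of $\Phi$ then give $\psi(t)-\psi(s)\geq1-2\eta$. Together with~\eqref{eq:arc} and $P_a^X\leq k^mp_a$, they also give
\begin{equation}\label{eq:crude}
\xi(a)\leq\|P_a^X\|\leq C_2p_a\qquad\text{for every arc }a.
\end{equation}

\emph{Arcs used by one edge.} Fix $e\in E_T$. By~\eqref{eq:coupling}, we have $\sum_a\kappa_{\pi,e}(a)p_a\leq1$, and $P_a^{Y_e}[e]=0$ whenever $\kappa_{\pi,e}(a)>0$. Call a vertex $j$ \emph{local} if $F_j^X=F_j^{Y_e}$, and \emph{balanced} if $F_j^{Y_e}$ is balanced on $\pi(e)$. Consider an arc $a=(i,j)$ with $\kappa_{\pi,e}(a)>0$.

If both ends of $a$ are local, we may apply~\eqref{eq:arc} to $Y_e$ and obtain
\[
\xi(a)\leq\|P_a^{Y_e}\|\leq C_1p_a .
\]
Indeed, $\EE_IP_a^{Y_e}=0$ when $e\in I$. When $e\notin I$, the conditioning fixes at most $r_0$ nodes of $Y_e$, so $\EE_IP_a^{Y_e}\leq k^{r_0}p_a$.

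If both ends are local and balanced, then (iii), \eqref{eq:tm}, and~\eqref{eq:arc} give
\[
\xi(a)=\Big(L_e\big(F_j^{Y_e}-\eta\,d(a)\big)-L_e\big(F_i^{Y_e}\big)\Big)_+\leq(1-x_e)P_a^{Y_e}[e]+\frac{x_ep_a}{1-2\delta}\leq(x_e+4\delta)p_a .
\]

Let $\rho_e$ be the sum of $\kappa_{\pi,e}(a)p_a$ over arcs with an end that is not balanced. Let $\rho'_e$ be the same sum over arcs with an end that is not local. Combining the three bounds on $\xi(a)$, we get
\begin{equation}\label{eq:edge}
\sum_a\kappa_{\pi,e}(a)\xi(a)\leq x_e+4\delta+C_1\rho_e+C_2\rho'_e .
\end{equation}

\emph{The flow.} Let $\nu$ be the minimum cut value under $\kappa_\pi$. Let $y$ be a flow of value $\nu$ that is a sum of flows on simple $s$-$t$ paths. Both $\nu$ and $\sum_ay(a)p_a$ are at most $\EE\,\kappa_\pi(S)\leq1+\gamma\leq2$. For every arc $a=(i,j)$,
\[
d(a)=2p_a-\EE[\varphi_j-\varphi_i]+1/N .
\]
Along a simple $s$-$t$ path, the expectations telescope to $1$ and the terms $1/N$ sum to less than $1$. Hence $\sum_ay(a)d(a)\leq2\sum_ay(a)p_a\leq4$, where the sums include the infinite arcs. By~\eqref{eq:crude}, $\xi$ vanishes on infinite arcs, so
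\[
(1-2\eta)\nu\leq\sum_{a=(i,j)}y(a)\big(\psi(j)-\psi(i)\big)\leq4\eta+\sum_a\kappa_\pi(a)\xi(a).
\]
We bound the contribution of $\sigma_\pi$ by~\eqref{eq:crude} and the rest by~\eqref{eq:edge}. Since $\nu\leq2$, this yields
\begin{equation}\label{eq:final}
\nu-\lpcp(T,w)\leq4\delta+8\eta+C_2\gamma+\sum_ew(e)\big(C_1\rho_e+C_2\rho'_e\big).
\end{equation}

\emph{A random copy.} Now let $\pi$ be uniformly random, and condition on the set $Y_e$. This fixes $\kappa_{\pi,e}$ and all of the functions $F_j^{Y_e}$. The set $\pi(e)$ is still a uniform $|e|$-subset of $Y_e$, and $X$ is still a uniform $m$-set containing $Y_e$. Lemmas~\ref{lem:balanced} and~\ref{lem:local}(b) give $\EE\rho_e\leq2\zeta$ and $\EE\rho'_e\leq2\eta$. The right side of~\eqref{eq:final} is therefore a nonnegative random variable with mean at most
\[
4\delta+2C_1\zeta+\big(8\eta+2C_2\eta+C_2\gamma\big).
\]
Choose $\delta$ so that the first term is at most $\varepsilon^2/3$. The second term is then at most $\varepsilon^2/3$ for all sufficiently large $r$. Given such an $r$, choose $\eta$ and $\gamma$ so that the last term is at most $\varepsilon^2/3$. Markov's inequality completes the proof.
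\end{proof}

\textbf{Consequence for vertex cover.}
The value $\OPT(H,w)$ is the minimum weight of a vertex cover in the graph of bad pairs, and every graph arises in this way from some $T$~\cite{veldt}. Theorem~\ref{thm:main} is therefore also a statement about \textsc{Vertex Cover}. In the graph of bad pairs of $K(n,r,k)$, no small cut relaxation improves on the standard LP by more than $\varepsilon$ on typical copies of a given weighted graph. A $3$-star corresponds to a triangle, so no polynomial-size cut relaxation implies all triangle constraints $x_e+x_f+x_g\geq2$.

\section{A Lower Bound for Graphs}\label{sec:graphs}
Theorem~\ref{thm:main} needs the rank to be large. For graphs we obtain the same bound on stars, provided the network is nearly exact on single bad pairs, as both LPs are. Here the value \emph{on} a set of edges means $\val(w)$ for the indicator vector $w$ of that set.

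\begin{theorem}\label{thm:graphs}
For every $k\geq3$ and $\varepsilon>0$ there are constants $c,\gamma>0$ and $k$-edge-colored graphs $G$ of arbitrarily large size $\mu$ with the following property. If a cut relaxation of $G$ has at most $\exp(\mu^c)$ vertices and has value at least $1-\gamma$ on every bad pair, then it has value at most $k/2+\varepsilon$ on some $k$-star.
\end{theorem}
\begin{proof}
Let $T$ be a $k$-star with unit weights. Take $r$ and constants $c_0,\gamma_0$ from Proposition~\ref{prop:robust}, and set $\gamma=\gamma_0/k$. For large $n$, construct $G$ as follows.
\begin{enumerate}
\item For each edge $h$ of $K(n,r,k)$, add nodes $u_h,u'_h$ and a \emph{guard} edge $g_h=\{u_h,u'_h\}$ of some color other than $\ell(h)$.
\item For each copy $\pi$, add a node $v_\pi$. For each of the $k$ edges $h$ of this copy, add a \emph{spoke} $\{v_\pi,u_h\}$ of color $\ell(h)$.
\end{enumerate}
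The spokes at $v_\pi$ form a $k$-star, and each spoke at $u_h$ forms a bad pair with $g_h$. Since $\mu=O(n^m)$, the choice $c=1/(4m)$ gives $\exp(\mu^c)\leq\exp(c_0n^{1/3})$ for large $n$.

Each $\lambda\in[k]^n$ defines a coloring of $G$. If $\lambda$ satisfies $h$, give color $\ell(h)$ to $u_h$ and to every adjacent $v_\pi$. This is consistent because $\lambda$ satisfies at most one edge of each copy. If $\lambda$ does not satisfy $h$, give $u_h$ and $u'_h$ the color of $g_h$. Color the remaining nodes arbitrarily. In the first case all spokes at $u_h$ are satisfied, and in the second case the guard is.

Now consider a cut relaxation of $G$ as in the statement. Draw $\lambda$ uniformly, and draw $S$ by applying Lemma~\ref{lem:coupling} to the resulting coloring of $G$. For each $h$, fix one spoke $e_h$ at $u_h$ and define $\kappa_h=\kappa_{e_h}$. This gives a network for $K(n,r,k)$ with the same vertices and infinite arcs, and $(\lambda,S)$ is a coupling for it.

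Let $e$ be any spoke at $u_h$. By the assumption on bad pairs and Lemma~\ref{lem:shift}, there is a capacity vector $\sigma_e$ with
\[
\sigma_e(S')=\kappa_e(S')+\kappa_{g_h}(S')-(1-\gamma)\qquad\text{for all cuts }S'.
\]
At least one of $e$ and $g_h$ is always satisfied, so $\EE\,\sigma_e(S)\leq\gamma$. Moreover, every cut $S'$ satisfies
\[
\kappa_e(S')=\kappa_h(S')+\sigma_e(S')-\sigma_{e_h}(S')\leq\kappa_h(S')+\sigma_e(S').
\]
Let $\sigma_\pi$ be the sum of $\sigma_e$ over the $k$ spokes at $v_\pi$, so that $\EE\,\sigma_\pi(S)\leq\gamma_0$. By the last display, the value on the star at $v_\pi$ is at most the minimum cut under the capacities $\kappa_\pi$ of Proposition~\ref{prop:robust}. We may assume $\varepsilon<1$, so this is at most $k/2+\varepsilon$ for some $\pi$.
\end{proof}

In particular, any small cut relaxation of these graphs that is at least as strong as the color-pair LP still loses a factor of nearly $2-2/k$ against the canonical LP. Without an assumption on bad pairs, we get a constant gap.

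\begin{corollary}
There are absolute constants $c,\gamma>0$ and $3$-edge-colored graphs of arbitrarily large size $\mu$ for which every cut relaxation satisfying $\val\geq(1-\gamma)\lpecc$ for all weights has more than $\exp(\mu^c)$ vertices.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:graphs} with $k=3$ and $\varepsilon=1/4$, and decrease $\gamma$ below $1/8$ if necessary. Such a relaxation has value at least $1-\gamma$ on every bad pair and at least $2(1-\gamma)>7/4$ on every $3$-star.
\end{proof}

\section{Conclusions}
For large constant rank, the color-pair LP describes exactly what a small minimum cut relaxation can certify on typical copies of an instance. In particular, its factor $2-2/k$ against the canonical LP is unavoidable. Like other lower bounds for extended formulations, ours concerns one network that must serve all weightings of a hypergraph. It does not restrict algorithms that inspect the weights before building a network, or that solve an adaptive sequence of flow problems. Two quantitative questions remain open. One is to close the gap between our size bound $2^{\Omega(n^{1/3})}$ and the exact network of size $k^n+1$. The other is to find the best factor within which cut relaxations approximate the canonical LP at a given small rank.

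\end{document}
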